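# A Short Proof That Satisficing Agents Learn ε-Pareto Efficient Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisficing agents can learn efficient play while observing nothing but their own payoffs. Crandall and Goodrich (2004) showed that one such rule, the S-Algorithm, converges in self play to an ε-Pareto efficient solution with any prescribed probability, provided that aspirations move slowly and efficient solutions stay within reach. In this paper, we give a shorter proof with the same bound on the learning rate. A single inequality for the depth of the aspirations below the Pareto boundary replaces their three lemmas and their case analysis of trajectories. We also prove the guarantee for the algorithm with trembles, for which they gave an outline.

## Introduction

Agents who interact repeatedly often know little about each other or about the game. Satisficing suits this setting: an agent keeps its action while its payoff meets its aspiration, and experiments otherwise. If aspirations start high and fall slowly, the first joint actions that can satisfy everyone are nearly efficient, and the agents have many chances to find one.

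Crandall and Goodrich (2004) made this idea quantitative. They bound the movement of each aspiration, deduce a crossing time for a band below the Pareto boundary, and count the chances within that time. They then distinguish trajectories that stay above the boundary, return above it, or stay below it.

In this paper, we follow one number instead, the *depth* of the joint aspiration. The depth is at most a small constant times the total time spent below the boundary. It does not matter how often the boundary is crossed, or whether aspirations lie within the range of the payoffs. Their main theorem (Theorem 1 below) follows in three short paragraphs, with no preliminary lemmas. The results after it are not needed for its proof.

## Related Literature

Karandikar *et al.* (1998) studied evolving aspirations with trembles in two-agent, two-action games. Stimpson and Goodrich (2003) adapted their rule to a multiagent social dilemma, and Crandall and Goodrich (2004) extended the analysis to matrix games. The survey of DiGiovanni and Zell (2021) summarizes that argument, and we know of no other proof of the theorem. The idea that slow relaxation buys many chances, and the geometric estimate for missing all of them, come from Crandall and Goodrich's proof. So does the division of play into epochs by trembles.

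Two other ingredients are borrowed. The depth is a signed form of the Pareto gap used for multi-objective bandits (Auer *et al.* 2016). Steering aspirations by repeating one joint action, as in our Lemma 1, is a device used for a related rule by Chasparis, Arapostathis, and Shamma (2013).

## Terms and Definitions

There are $n$ agents with $m$ actions each, and we write $p=1/m^n$. A joint action $a\in A$ gives the payoff vector $u(a)$. Agent $i$'s highest and lowest payoffs are $h_i$ and $l_i$. Let $R=\max_i(h_i-l_i)$, which we may assume is positive, and fix $\varepsilon>0$. Vectors are compared coordinate by coordinate.

**Definition 1 - Depth.** The depth of $v\in\mathbb R^n$ is
$$d(v)=\max_{a\in A}\ \min_i\ \big(u_i(a)-v_i\big).$$
The vector $v$ is *above the Pareto boundary* if $d(v)<0$, that is, if no joint action has $u(a)\ge v$. Otherwise it is *below* the boundary.

**Definition 2 - ε-Pareto Efficient.** A joint action $a$ is ε-Pareto efficient (ε-PE) if no joint action improves every agent's payoff by more than ε, that is, if $d(u(a))\le\varepsilon$. It is Pareto efficient (PE) if $d(u(a))\le0$.

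The regions that Crandall and Goodrich call $P$, $P_\varepsilon$, and $D_\varepsilon$ are thus $\{d<0\}$, $\{0\le d\le\varepsilon\}$, and $\{d>\varepsilon\}$.

Let $a^t$ and $\alpha^t$ be the joint action and joint aspiration at step $t$, and put $d_t=d(\alpha^t)$. Agent $i$ is *satisfied* at step $t$ if $u_i(a^t)\ge\alpha_i^t$. A joint action $a$ is *mutually satisficing* at step $t$ if $u(a)\ge\alpha^t$.

## The S-Algorithm in Matrix Games

The algorithm is shown in Table 1. Its learning rate is $\lambda\in(0,1)$, and we set $\delta=(1-\lambda)R$.

| At each step $t=0,1,\dots$ |
|---|
| 1. If satisfied at the previous step, repeat the previous action. Otherwise choose an action uniformly and independently. |
| 2. Set $\alpha_i^{t+1}=\lambda\alpha_i^t+(1-\lambda)u_i(a^t)$. |

Table 1: The S-Algorithm for agent $i$. Agents normally start unsatisfied, but our proofs do not require this.

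Two facts can be read from the table. First, given the past, any joint action that is possible has probability at least $p$. Second, if a mutually satisficing $a$ is played at step $t$, then everyone repeats it and $\alpha^{t+1}\le u(a)$. It is therefore played forever, and we say that the agents *settle* on $a$.

### Convergence to ε-PE solutions

Crandall and Goodrich describe the conclusion and the hypothesis of their theorem in words. We first make both precise.

**Definition 3 - Convergence.** A run *converges to an ε-PE solution* if either

- (a) the agents settle on an ε-PE joint action, or
- (b) $\alpha^t$ is above the Pareto boundary for all large $t$.

These are the two outcomes that their proof counts as convergence. Aspirations are exponentially weighted averages of payoffs, so in (b) these averages are eventually undominated. They regard this as a PE mixed solution. We show later that, almost surely, such a run also plays only PE joint actions from some time on.

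**Definition 4 - Window and Live Steps.** Let $\tau\le\infty$ be the first step with $d_t>\varepsilon$. The *window* consists of the steps $t\le\tau$ with $d_t\ge0$. A step is *live* if, given the past, some mutually satisficing ε-PE joint action has positive probability. Let $T_p$ be the number of steps in the window and $T$ the number of these that are live. Either may be infinite.

Their hypothesis "$\rho>0$" says that a fraction ρ of this time is live:
$$T\ge\rho\,T_p\quad\text{almost surely.}\tag{1}$$

**Theorem 1.** *Let $0<q<1$. Suppose that $\alpha^0$ is above the Pareto boundary, that (1) holds with $\rho>0$, and that*
$$\delta\le\frac{\rho\varepsilon\ln(1-1/m^n)}{\ln(1-q)}.\tag{2}$$
*Then the S-Algorithm in self play converges to an ε-PE solution with probability at least $q$.*

*Proof.* For every agent $i$ and joint action $a$, the update rule gives $u_i(a)-\alpha_i^{t+1}\le\lambda\,(u_i(a)-\alpha_i^t)+\delta$. Minimizing over $i$ and maximizing over $a$ yields
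$$d_{t+1}\le\lambda d_t+\delta.\tag{3}$$

Up to time τ, then, the quantity $\max(d_t,0)$ starts at zero, rises by at most δ at each step in the window, and is zero at all other steps. Hence $d_t\le\delta T_p$ for $t\le\tau$. If $T_p\le\varepsilon/\delta$, this forces $\tau=\infty$. The window is then finite and contains every step with $d_t\ge0$, so (b) holds.

If $T_p>\varepsilon/\delta$, then by (1) the window has at least $\rho\varepsilon/\delta$ live steps. At each of them, whatever the past, a mutually satisficing ε-PE joint action is played with probability at least $p$. Conditioning on the live steps in turn,
$$\Pr\big(T_p>\varepsilon/\delta\text{ and no such action is played in the window}\big)\le(1-p)^{\rho\varepsilon/\delta}\le1-q,\tag{4}$$
where the last inequality is (2). Outside this event, (a) or (b) holds. □

Condition (2) is Equation (5) of Crandall and Goodrich; their theorem statement prints $p_n$ for $q$. Solving it for λ gives their second theorem.

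**Theorem 2.** *Suppose that $\alpha^0$ is above the Pareto boundary and that (1) holds with a fixed $\rho>0$ for all λ near one. Then the probability of converging to an ε-PE solution tends to one as $\lambda\to1$.*

*Proof.* For each $q\in(0,1)$, condition (2) holds as soon as
$$\lambda\ge1-\frac{\rho\varepsilon\ln(1-1/m^n)}{R\ln(1-q)}.\qquad\square$$

Next we go beyond their theorem and determine what is played in outcome (b). Let $M$ be the length of an interval containing all payoffs and initial aspirations. Updates keep aspirations in this interval.

**Lemma 1.** *Fix $x\ge0$, and call step $t$ marked if $d(u(a^t))>x$. From any starting state, the number of marked steps before $d_t$ first exceeds $x$ has a geometric tail, with constants depending only on the game, $x$, λ, and $M$.*

*Proof.* Choose $K\ge1$ so that $\lambda^KM<d(u(a))-x$ for every $a$ with $d(u(a))>x$. Repeating the last joint action is always possible. So after a marked step $t$, with probability at least $p^K$, the same action $a$ is played through step $t+K-1$. Each coordinate of $\alpha^{t+K}$ is then within $\lambda^KM$ of that of $u(a)$, and so $d_{t+K}>x$.

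Begin such a $K$-step trial at the first marked step, another at the first marked step after that trial, and so on. If more than $jK$ marked steps occur before the depth exceeds $x$, then the first $j$ trials fail. This has probability at most $(1-p^K)^j$. □

**Corollary 1.** *Almost every run with outcome (b) eventually plays only PE joint actions. Hence, under the hypotheses of Theorem 1, with probability at least $q$ every joint action from some time on is ε-PE.*

*Proof.* Apply Lemma 1 with $x=0$, starting from each fixed time $s$. Almost surely, if $d_t<0$ for all $t\ge s$, then only finitely many steps are marked. □

### Discussion on the statement

Three points of interpretation deserve mention.

*The hypothesis.* Condition (1) holds with $\rho=1$, for example, when the agents have a common payoff function and start unsatisfied with a common aspiration, since they then all randomize until they settle. In other games one may prefer to read ρ as describing typical runs. The proof covers this reading too. If $T\ge\rho T_p$ fails with probability at most γ, the bound in (4) grows by γ, and the conclusion holds with probability at least $q-\gamma$.

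*The endpoint.* The window includes the step τ that completes the crossing. Some such convention is implicit in Crandall and Goodrich's bound $T_p\ge\varepsilon/\delta$, since for $\delta>\varepsilon$ one update can jump over $P_\varepsilon$ entirely. If that step is excluded, the same argument gives the exponent $\rho\lfloor\varepsilon/\delta\rfloor$ in (4).

*The mixed outcome.* Crandall and Goodrich identify (b) with every agent playing its random fallback strategy. We do not claim that the strategies converge in (b), because they need not. Consider matching pennies with payoffs $(1,0)$ for a match and $(0,2)$ otherwise, and let $\alpha^0=(1,2)$. Both aspirations stay positive, so (b) holds. Yet after every step the winner repeats and the loser randomizes, and almost surely these roles are exchanged infinitely often.

## Satisficing with Trembles

The S-Algorithm with Trembles (SAwT) allows arbitrary initial aspirations and has two further parameters, $\phi>0$ and η. After its update, agent $i$ is *eligible* if $0\le u_i(a^t)-\alpha_i^{t+1}<\phi$. An eligible agent *trembles* with probability η, independently, resetting its aspiration to a fixed value above $h_i$. One tremble thus puts the joint aspiration above the Pareto boundary. We enlarge the interval defining $M$ to contain the reset values.

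An *epoch* begins at time zero or just after a tremble, and lasts through the next tremble, if there is one. Within an epoch, the agents follow the S-Algorithm.

### Long-run ε-Pareto efficiency

Crandall and Goodrich's outline relies on $\rho>0$ for the searches that trembles start. It also assumes, in their Lemma 5, a probability $p_r>0$ that all agents randomize on an iteration after aspirations have fallen below the boundary. A step at which all agents randomize below the boundary is live, and we need only the following weaker condition on the S-Algorithm, run from the start of any epoch.

> **(R)** There are $k$ and $p_r>0$, which may depend on λ, such that whenever $d_t>\varepsilon$ and the agents have not settled, one of the steps $t,\dots,t+k$ is live with conditional probability at least $p_r$.

If φ may be chosen freely, even this is unnecessary.

**Theorem 3.** *Suppose that, for all λ near one, (1) holds with a fixed $\rho>0$ for the S-Algorithm started from any state left by a tremble. Suppose also that either (R) holds for these λ or $\phi>M$. Then for every $b<1$ there are $\lambda<1$ and $\eta>0$ such that, almost surely, SAwT in self play plays ε-PE joint actions with lower limiting frequency at least $b$.*

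*Proof.* Fix $q\in(0,1)$ and a λ near one satisfying (2). Call a step *bad* if its joint action is not ε-PE. We write $C$ for constants that depend on neither η nor the starting state of an epoch.

Let every agent toss a coin with heads probability η at every step, and let $\theta=1-(1-\eta)^n\le n\eta$ be the probability of at least one head. We generate an epoch by running the S-Algorithm forever from the epoch's starting state, and cutting the run off when an eligible agent first gets heads. Let τ refer to the uncut run.

By Lemma 1 with $x=\varepsilon$, the number of bad steps up to τ has mean at most $C$. A bad step after τ requires $\tau<\infty$, hence $T_p>\varepsilon/\delta$, and it requires that the agents did not settle on an ε-PE action in the window. This event is determined by the run through step τ. By (4), it has probability at most $1-q$ in every epoch but the first. Given the run through step τ, we bound the epoch's remaining bad steps under each of the two assumptions.

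- *Suppose (R) holds.* After a bad step, the agents may repeat it as in Lemma 1, reach a live step by (R), and settle there. So they have settled within $K+k+1$ steps with probability at least $p^{K+1}p_r$. Counting trials as in Lemma 1, the number of bad steps before settling has mean at most $C$. After $j$ further steps, where $\lambda^jM<\phi$, all agents are always eligible, and the wait for a tremble has mean $1/\theta$.

- *Suppose $\phi>M$.* Then every satisfied agent is eligible. Since $d_\tau\ge0$, we have $\alpha_1^t\le h_1$ from τ on. If nobody is satisfied at some step, then all randomize at the next, and with probability at least $p$ agent 1 receives $h_1$ and is satisfied. Each pair of steps therefore ends the epoch with probability at least $p\eta$. The remaining time has mean at most $2/(p\eta)\le2n/(p\theta)$.

Let $B_j$ count the bad steps in epoch $j=0,1,\dots$, with $B_j=0$ if that epoch never begins. In either case, for $j\ge1$,
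$$\mathbb E[B_j\mid\text{earlier epochs}]\le\mu:=C+\frac{2n(1-q)}{p\,\theta}.$$

All the counts above have geometric tails, uniformly in the starting state. So $B_0$ is almost surely finite, and the $B_j$ have bounded second moments. Averages of martingale differences with bounded second moments tend to zero almost surely (Williams 1991, Chapter 12). Hence $\limsup_J J^{-1}\sum_{j\le J}B_j\le\mu$.

The number of epochs that meet the first $N$ steps is at most one more than the number of those steps with a head, which is almost surely $(\theta+o(1))N$. The upper limiting frequency of bad steps is therefore at most
$$\theta\mu\le Cn\eta+2nm^n(1-q).$$
Choose $q$, and with it λ, to make the second term less than $(1-b)/2$. Then choose η to do the same for the first. □

## Discussion

The convergence theorem for the S-Algorithm rests on inequality (3): aspirations cannot get far below the Pareto boundary without spending a long time below it. With trembles, it is enough to count the inefficient steps in each epoch, so no bound on the total length of a search is needed. Like Crandall and Goodrich, we take $\rho>0$ as a hypothesis. We have not characterized the games that satisfy it.
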